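# Bounded Messages Suffice: A Short Convergence Proof for EF-sparsignSGD with Local Updates

Claude

*Autonomous unpublished manuscript*

## Abstract

EF-sparsignSGD (Jin et al., 2023) is a federated learning method that combines ternary messages, worker sampling, local updates and server-side error feedback. Its convergence theorem gives an $O(1/\sqrt T)$ rate for any number of workers with heterogeneous data. We give a short, self-contained proof of this theorem. Because the messages are ternary, their mean is bounded, so a single Cauchy–Schwarz inequality handles both the local drift and the server's residual error. The resulting bound is at least as strong as the stated one in every term. In particular, it attains the stated leading coefficient, which the original derivation misses by a factor of two. We also show that the companion theorem on majority vote fails as stated, and we prove a corrected version.

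## 1. Introduction

Training a model across many machines is often limited by communication. The usual remedies are to communicate less often, by taking local steps (McMahan et al., 2017), and to send fewer bits. SignSGD (Bernstein et al., 2018) sends one bit per coordinate, but it can fail when the workers hold different data (Chen et al., 2020).

Jin et al. (2023) address this failure by transmitting each sign with probability proportional to the magnitude of its coordinate. Their full algorithm, EF-sparsignSGD, adds local steps and error feedback at the server. We take its convergence guarantee, their Theorem 3, as the main theorem: it covers the complete method and needs no lower bound on the number of workers.

The original proof estimates the *squares* of two errors, the server's residual and the workers' drift. It treats them separately, using Young's inequality twice and a polarization identity, and gives up half of the descent to absorb the drift. In this work, we show that these steps can be removed. Our contributions are as follows.

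1. We prove the main theorem from the triangle inequality, the Cauchy–Schwarz inequality and one identity for three vectors. The proof has no auxiliary parameter and uses no result of the source paper.
2. We obtain the stated constants, and slightly better ones. The leading coefficient is optimal.
3. For the source's other convergence theorem, which concerns majority vote, we give a counterexample and a short proof of a corrected statement.

## 2. Related Works

**Sign-based and Ternary Methods:** Stochastic ternary quantization appears in TernGrad (Wen et al., 2017) and QSGD (Alistarh et al., 2017). Safaryan and Richtárik (2021) analyzed sign descent through the probability of a correct sign. Jin et al. (2020) combined stochastic signs with error feedback at the server. Jiang et al. (2026) showed that a majority vote of unbiased signs can miss stationary points even with exact gradients.

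The closest work is Jin et al. (2023), whose proof is the only one of the main theorem that we know. All theorem numbers and comparisons below refer to that arXiv text. We have not checked the journal version (Jin et al., 2024).

**Error-Compensated SGD:** Error feedback goes back to Seide et al. (2014). Like the source, we use the virtual iterate of Stich et al. (2018) and Karimireddy et al. (2019), an instance of perturbed iterate analysis (Mania et al., 2017). Treating different kinds of delay as one kind of perturbation is the viewpoint of Stich and Karimireddy (2019) and Nadiradze et al. (2020).

Bounding an error to first order against a bounded direction is also a familiar device in nonsmooth optimization; compare the nonsmooth convex theorem of Karimireddy et al. (2019). Their smooth theorem loses a factor of two, which they note can be removed. It also confines the effect of the compressor to an $O(1/T)$ term, which neither the source's bound nor ours does. Recent analyses of other error-feedback algorithms include Berg Thomsen et al. (2026) and Redie et al. (2026).

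What we add is the observation that, for EF-sparsignSGD, one first-order estimate covers both errors and already gives the full theorem.

## 3. Problem Setup

There are $M$ workers with differentiable objectives $f_m:\mathbb R^d\to\mathbb R$, and the goal is to minimize

$$F(w)=\frac1M\sum_{m=1}^M f_m(w).$$

No similarity between the $f_m$ is assumed. We write $\|\cdot\|$ for the Euclidean norm and set $\operatorname{sign}(0)=0$.

**Definition 1 (The sparsign compressor; Jin et al., 2023).** Let $x\in\mathbb R^d$, and let $\lambda>0$ be a budget with $\lambda\|x\|_\infty\le1$. The $i$-th entry of $Q(x,\lambda)$ equals $\operatorname{sign}(x_i)$ with probability $\lambda|x_i|$, and equals $0$ otherwise.

Each call uses fresh randomness. The main proof needs only two properties:

$$\mathbb E\,Q(x,\lambda)=\lambda x,\qquad \|Q(x,\lambda)\|\le\sqrt d. \tag{1}$$

The server uses an $\alpha$-approximate compressor $\mathcal C$ with $0<\alpha\le1$. This means that

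$$\|\mathcal C(x)-x\|\le r\|x\|\quad\text{for all }x,\qquad r=\sqrt{1-\alpha}<1.$$

---

**Algorithm 1: EF-sparsignSGD with local updates** (Algorithm 2 of Jin et al., 2023)

Start from $w^{(0)}$ and $e^{(0)}=0$. For $t=0,\dots,T-1$:

1. The server draws a nonempty set $S^{(t)}$ of workers.
2. Each $m\in S^{(t)}$ sets $w_m^{(t,0)}=w^{(t)}$. For $c=0,\dots,\tau-1$, it draws a stochastic gradient $g_m^{(t,c)}$ at $w_m^{(t,c)}$ and computes
$$s_m^{(t,c)}=Q\big(g_m^{(t,c)},B_l^{(t)}\big),\qquad w_m^{(t,c+1)}=w_m^{(t,c)}-\eta_Ls_m^{(t,c)}.$$
It then sends $\Delta_m^{(t)}=Q\big(\sum_c s_m^{(t,c)},B_g^{(t)}\big)$.
3. The server forms $v^{(t)}=|S^{(t)}|^{-1}\sum_{m\in S^{(t)}}\Delta_m^{(t)}$ and broadcasts $\tilde g^{(t)}=\mathcal C(v^{(t)}+e^{(t)})$. The updates are
$$e^{(t+1)}=v^{(t)}+e^{(t)}-\tilde g^{(t)},\qquad w^{(t+1)}=w^{(t)}-\eta\eta_L\tilde g^{(t)}.$$

---

As in the original analysis, the budgets are fixed before each round and lie in the range allowed by Definition 1. The sampling is unbiased: $S^{(t)}$ is independent of the past and of the workers' randomness, and

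$$\mathbb E\big[\mathbf 1\{m\in S^{(t)}\}/|S^{(t)}|\big]=1/M\quad\text{for every }m. \tag{2}$$

A uniformly random subset of any fixed size qualifies. For a worker that is not selected, $\Delta_m^{(t)}$ denotes the message it would have sent. We write $\mathbb E_t$ for expectation given the history before round $t$.

## 4. The Convergence of EF-sparsignSGD with Local Updates

**Assumption 1 (Lower Bound).** $F\ge F^*$ for some constant $F^*$.

**Assumption 2 (Smoothness).** Each $\nabla f_m$ is $L$-Lipschitz. Hence $\nabla F$ is $L$-Lipschitz, and

$$F(x')\le F(x)+\langle\nabla F(x),x'-x\rangle+\tfrac L2\|x'-x\|^2. \tag{3}$$

**Assumption 3 (Unbiased Gradients).** Given everything that precedes its draw, $g_m^{(t,c)}$ has mean $\nabla f_m(w_m^{(t,c)})$.

**Remark 1.** These are the hypotheses of the original proof. The source displays only (3) as its smoothness assumption, but its proof applies the $L$-Lipschitz bound to every $\nabla f_m$. Smoothness of $F$ alone would make the theorem false (Appendix B.1). We also write out the expectation on the left of the bound, which the source leaves implicit.

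**Theorem 1.** *Under Assumptions 1–3, run Algorithm 1 with $\eta_L=1/(\tau\sqrt{Td})$, $\eta=\tau$ and $B_l^{(t)}B_g^{(t)}=B$. Then*

$$\mathbb E\|e^{(t)}\|^2\le\beta d\quad\text{for all }t \tag{4}$$

*holds with $\beta=r^2/(1-r)^2$. For this $\beta$, or any other satisfying (4),*

$$\frac1T\sum_{t=0}^{T-1}\mathbb E\|\nabla F(w^{(t)})\|^2\le\frac{\big(F(w^{(0)})-F^*+L+L\sqrt\beta\big)\sqrt d}{B\tau\sqrt T}+\frac{L^2}{4T}. \tag{5}$$

The source defines $\beta$ by (4). Since $L\sqrt\beta\le1+L^2\beta$ and $\frac14<\frac13<\frac{(\tau+1)(2\tau+1)}{6\tau^2}$, its theorem follows at once.

**Corollary 1 (Theorem 3 of Jin et al., 2023).** *In the same setting,*

$$\frac1T\sum_{t=0}^{T-1}\mathbb E\|\nabla F(w^{(t)})\|^2\le\frac{(F(w^{(0)})-F^*)\sqrt d}{B\tau\sqrt T}+\frac{(1+L+L^2\beta)\sqrt d}{B\tau\sqrt T}+\frac{L^2(\tau+1)(2\tau+1)}{6T\tau^2}.$$

**Remark 2 (Relation to the original proof).** The complete proof is in Appendix A.1. It compares the gradient $a$ at the model, the gradient $b$ at the virtual iterate, and the rescaled mean message $h$, through the identity

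$$\|a\|^2=\langle b,h\rangle+\big\langle(a-b)+(a-h),\,h\big\rangle+\|a-h\|^2. \tag{6}$$

To check it, note that the first two terms sum to $2\langle a,h\rangle-\|h\|^2$. The first term is controlled by a telescoping sum. In the second, both errors are paired with $h$, which is bounded because the messages are ternary. No multiple of $\|a\|^2$ appears on the right, so nothing has to be absorbed.

The two proofs share the virtual iterate, the formula for the mean message and inequality (3). The remaining steps compare as follows.

| Step | Jin et al. (2023) | This paper |
|---|---|---|
| Size of the residual | Young's inequality with a free parameter, then a geometric series | Triangle inequality |
| Size of the drift | Squared norm of a sum of $M\tau$ vectors, second moments, a sum of squares | Triangle inequality |
| Effect of the residual | Young's inequality with a tuned weight | Cauchy–Schwarz in (6) |
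| Effect of the drift | Polarization, then absorption into half of the descent | The same Cauchy–Schwarz step |

**Remark 3 (The leading coefficient).** Because of the absorption, the penultimate display of the original proof yields $2(F(w^{(0)})-F^*)$ in the first term. The factor $2$ is missing from its last display. Theorem 1 shows that the stated coefficient $1$ is nevertheless correct.

This coefficient cannot be lowered. Take $d=M=\tau=B_l^{(t)}=B_g^{(t)}=1$, exact gradients and $\mathcal C(x)=x$, so that $\beta=0$. Let $F(w)=w^2/2$ for $|w|\le1$ and $F(w)=|w|-1/2$ otherwise, and start at $\sqrt T+1$. Every step equals $-1/\sqrt T$, so the left side of (5) is $1$. The right side is $1+3/(2\sqrt T)+1/(4T)$.

## 5. sparsignSGD with Majority Vote

The source also studies a method without local steps or error feedback. This section is independent of Theorem 1.

Each worker participates independently with probability $p_s$. It compresses coordinate $i$ of its stochastic gradient $g_m^{(t)}$ with a common budget $B_i^{(t)}$. The update is $w^{(t+1)}=w^{(t)}-\eta\sigma^{(t)}$, where $\sigma^{(t)}$ is the coordinatewise sign of the sum of the messages. With $G_i^\pm=\frac1M\sum_m\max(\pm g_{m,i}^{(t)},0)$, define

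$$\rho_i^{(t)}=P_t\Big(\operatorname{sign}(G_i^+-G_i^-)\ne\operatorname{sign}\nabla F(w^{(t)})_i\Big),$$

$$\kappa_i^{(t)}=\mathbb E_t\Big[\Big(1-B_i^{(t)}p_s\big(\sqrt{G_i^+}-\sqrt{G_i^-}\big)^2\Big)^M\Big].$$

These are the source's quantities, with the fraction in its formula for $\kappa_i^{(t)}$ cancelled.

**Theorem 2.** *If Assumption 1 and (3) hold and $\eta=1/\sqrt{Td}$, then*

$$\frac1T\sum_{t=0}^{T-1}\sum_{i=1}^d\mathbb E\Big[\big(1-2\rho_i^{(t)}-2\kappa_i^{(t)}\big)\,|\nabla F(w^{(t)})_i|\Big]\le\frac{\big(F(w^{(0)})-F^*+L/2\big)\sqrt d}{\sqrt T}. \tag{7}$$

**Remark 4.** Theorem 2 of Jin et al. (2023) asserts this bound, for $\rho<1/2$, with the weight $(1-2\rho)(1-2\kappa)$. That weight exceeds ours by $4\rho\kappa$. Its derivation treats a wrong gradient sign and a wrong vote as independent events, although both depend on the same stochastic gradients. Appendix B.2 shows that the assertion fails even for unbiased gradients. The two weights agree for exact gradients ($\rho=0$) and in the limit $\kappa\to0$, so the source's conclusion in that limit is unaffected.

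## 6. Conclusion

Ternary messages bound the server's residual, the workers' drift and the mean update direction. Using the third bound together with the first two reduces the convergence proof of EF-sparsignSGD to one identity and first-order estimates. The argument gives the full stated theorem, including its leading constant.

## References

- Alistarh, D., Grubic, D., Li, J., Tomioka, R., and Vojnovic, M. QSGD: Communication-efficient SGD via gradient quantization and encoding. *NeurIPS*, 2017.
- Berg Thomsen, D., Taylor, A., and Dieuleveut, A. A tight theory of error feedback algorithms in distributed optimization. arXiv:2605.31594, 2026.
- Bernstein, J., Wang, Y.-X., Azizzadenesheli, K., and Anandkumar, A. signSGD: Compressed optimisation for non-convex problems. *ICML*, 2018.
- Chen, X., Chen, T., Sun, H., Wu, Z. S., and Hong, M. Distributed training with heterogeneous data: Bridging median- and mean-based algorithms. *NeurIPS*, 2020.
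- Jiang, W., Li, Z., and Zhang, L. Revisiting distributed sign-based variance reduction. arXiv:2609.18656, 2026.
- Jin, R., Huang, Y., He, X., Dai, H., and Wu, T. Stochastic-sign SGD for federated learning with theoretical guarantees. arXiv:2002.10940, 2020.
- Jin, R., He, X., Zhong, C., Zhang, Z., Quek, T., and Dai, H. Magnitude matters: Fixing signSGD through magnitude-aware sparsification in the presence of data heterogeneity. arXiv:2302.09634, 2023.
- Jin, R., He, X., Zhong, C., Zhang, Z., Quek, T., and Dai, H. Magnitude matters: Fixing signSGD through magnitude-aware sparsification and error feedback in the presence of data heterogeneity. *IEEE Transactions on Signal Processing*, 72:5140–5155, 2024.
- Karimireddy, S. P., Rebjock, Q., Stich, S. U., and Jaggi, M. Error feedback fixes signSGD and other gradient compression schemes. *ICML*, 2019.
- Mania, H., Pan, X., Papailiopoulos, D., Recht, B., Ramchandran, K., and Jordan, M. I. Perturbed iterate analysis for asynchronous stochastic optimization. *SIAM Journal on Optimization*, 2017.
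- McMahan, B., Moore, E., Ramage, D., Hampson, S., and Agüera y Arcas, B. Communication-efficient learning of deep networks from decentralized data. *AISTATS*, 2017.
- Nadiradze, G., Markov, I., Chatterjee, B., Kungurtsev, V., and Alistarh, D. Elastic consistency: A general consistency model for distributed stochastic gradient descent. arXiv:2001.05918, 2020.
- Redie, D. K., Arablouei, R., and Werner, S. SA-PEF: Step-ahead partial error feedback for efficient federated learning. arXiv:2601.20738, 2026.
- Safaryan, M. and Richtárik, P. Stochastic sign descent methods: New algorithms and better theory. *ICML*, 2021.
- Seide, F., Fu, H., Droppo, J., Li, G., and Yu, D. 1-bit stochastic gradient descent and its application to data-parallel distributed training of speech DNNs. *Interspeech*, 2014.
- Stich, S. U., Cordonnier, J.-B., and Jaggi, M. Sparsified SGD with memory. *NeurIPS*, 2018.
- Stich, S. U. and Karimireddy, S. P. The error-feedback framework: Better rates for SGD with delayed gradients and compressed communication. arXiv:1909.05350, 2019.
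- Wen, W., Xu, C., Yan, F., Wu, C., Wang, Y., Chen, Y., and Li, H. TernGrad: Ternary gradients to reduce communication in distributed deep learning. *NeurIPS*, 2017.

## A. Proofs

### A.1 Proof of Theorem 1

*Proof.* By (1), $\|v^{(t)}\|\le\sqrt d$, so $\|e^{(t+1)}\|\le r(\|e^{(t)}\|+\sqrt d)$. Induction from $e^{(0)}=0$ gives $\|e^{(t)}\|\le r\sqrt d/(1-r)$, which proves (4).

Let $\gamma=\eta\eta_L=1/\sqrt{Td}$ and $y^{(t)}=w^{(t)}-\gamma e^{(t)}$. Step 3 of the algorithm gives $y^{(t+1)}=y^{(t)}-\gamma v^{(t)}$. Fix $t$ and put

$$a=\nabla F(w^{(t)}),\qquad b=\nabla F(y^{(t)}),\qquad h=\frac{\mathbb E_tv^{(t)}}{B\tau}=\frac1{M\tau}\sum_{m=1}^M\sum_{c=0}^{\tau-1}\mathbb E_t\nabla f_m(w_m^{(t,c)}).$$

The last equality follows from (2), then (1) for each of the two compressions, then Assumption 3.

With $K=\sqrt d/(B\tau\sqrt T)$, we have

$$\|h\|\le K\sqrt T,\qquad\mathbb E\|a-b\|\le\frac{L\sqrt\beta}{\sqrt T},\qquad\|a-h\|\le\frac L{2\sqrt T}. \tag{8}$$

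The first bound holds because $\|v^{(t)}\|\le\sqrt d$. The second follows from $\|a-b\|\le L\gamma\|e^{(t)}\|$ and (4). For the third, $c$ local steps move a worker by at most $c\eta_L\sqrt d=c/(\tau\sqrt T)$. Its gradient therefore changes by at most $Lc/(\tau\sqrt T)$, and the average of $c/\tau$ is less than $1/2$.

Apply (3) to the step from $y^{(t)}$ to $y^{(t+1)}$, whose length is at most $1/\sqrt T$, and take $\mathbb E_t$. Since $\gamma B\tau=1/(KT)$, this gives

$$\langle b,h\rangle\le KT\,\mathbb E_t\big[F(y^{(t)})-F(y^{(t+1)})\big]+\frac{KL}2. \tag{9}$$

By (6), the Cauchy–Schwarz inequality, (8) and (9),

$$\begin{aligned}
\mathbb E\|a\|^2&\le\mathbb E\Big[\langle b,h\rangle+\big(\|a-b\|+\|a-h\|\big)\|h\|+\|a-h\|^2\Big]\\
&\le KT\,\mathbb E\big[F(y^{(t)})-F(y^{(t+1)})\big]+KL\big(1+\sqrt\beta\big)+\frac{L^2}{4T}.
\end{aligned}$$

Averaging over $t$, with $y^{(0)}=w^{(0)}$ and $F(y^{(T)})\ge F^*$, proves (5). ∎

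### A.2 Proof of Theorem 2

*Proof.* We first rederive the voting bound, Theorem 1 of Jin et al. (2023), by the Chernoff argument used there. Let $X_m\in\{-1,0,1\}$ be independent, with $P(X_m=1)=q_m$ and $P(X_m=-1)=p_m$. Suppose the averages satisfy $\bar q>\bar p$. For $0<z\le1$, Markov's inequality and the AM–GM inequality give

$$P\Big(\sum_mX_m\le0\Big)\le\prod_m\mathbb Ez^{X_m}\le\big(1-\bar p-\bar q+\bar qz+\bar p/z\big)^M.$$

Letting $z\to\sqrt{\bar p/\bar q}$ gives the bound $[1-(\sqrt{\bar q}-\sqrt{\bar p})^2]^M$.

Now condition on the past and on the gradients of round $t$. Let $X_m$ be the $i$-th entry of worker $m$'s message multiplied by $\operatorname{sign}(G_i^+-G_i^-)$, with $X_m=0$ for an absent worker. If $G_i^+\ne G_i^-$, then $\bar q$ and $\bar p$ are the larger and the smaller of $B_i^{(t)}p_sG_i^\pm$. If $G_i^+=G_i^-$, the expression averaged in $\kappa_i^{(t)}$ equals $1$. Hence

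$$P_t\big(\sigma_i^{(t)}\ne\operatorname{sign}(G_i^+-G_i^-)\big)\le\kappa_i^{(t)}.$$

By the union bound, $\sigma_i^{(t)}$ differs from $\operatorname{sign}\nabla F(w^{(t)})_i$ with probability at most $\rho_i^{(t)}+\kappa_i^{(t)}$. Together with (3), this gives

$$\begin{aligned}
\sum_i\big(1-2\rho_i^{(t)}-2\kappa_i^{(t)}\big)|\nabla F(w^{(t)})_i|&\le\mathbb E_t\langle\nabla F(w^{(t)}),\sigma^{(t)}\rangle\\
&\le\frac{F(w^{(t)})-\mathbb E_tF(w^{(t+1)})}\eta+\frac{L\eta d}2.
\end{aligned}$$

Taking expectations and averaging over $t$ proves (7). ∎

## B. Details of the Counterexamples

### B.1 Smoothness of $F$ Alone Does Not Suffice

Take $d=1$, $M=\tau=2$, $B_l^{(t)}=1$, $B_g^{(t)}=1/2$ and $\mathcal C(x)=x$, with full participation and exact gradients. Let

$$f_1(w)=\frac{\eta_L}\pi\sin\frac{\pi w}{\eta_L},\qquad f_2(w)=\sin w-f_1(w),\qquad w^{(0)}=0.$$

Then $F(w)=\frac12\sin w$ is bounded below and has a $\frac12$-Lipschitz derivative for every $T$.

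Worker 1 sees the gradients $f_1'(0)=1$ and $f_1'(-\eta_L)=-1$, so its two steps cancel. Worker 2 sees $f_2'(0)=0$ twice. Both send $0$, and the model never moves. The left side of Corollary 1 therefore equals $1/4$, while its right side with $L=1/2$ tends to $0$ as $T\to\infty$.

### B.2 The Product Weight for Majority Vote Fails

In Section 5, take $d=M=p_s=B_1^{(t)}=1$, $T=10^5$, $\eta=1/\sqrt T$ and $w^{(0)}=0$. Let $F(w)=\eta\log(1+e^w)$, so that $F^*=0$, $L=\eta/4$ and $0<F'<\eta$.

Let $g=F'(w)+\xi$, where $\xi=2/3$ with probability $3/5$ and $\xi=-1$ with probability $2/5$. Then $g$ is unbiased, $|g|\le1$, and

$$\rho=\tfrac25,\qquad\kappa=1-\mathbb E_t|g|=\tfrac15\big(1-F'(w^{(t)})\big)\le\tfrac15.$$

All the assumptions of the source hold, and $(1-2\rho)(1-2\kappa)\ge3/25$.

We have $\mathbb E_t\sigma^{(t)}=F'(w^{(t)})$. Thus, for $t\le T$, the iterate $w^{(t)}$ is the sum of a drift of size at most $t\eta^2\le1$ and a centered martingale of variance at most $t\eta^2\le1$. Hence $\mathbb E|w^{(t)}|\le2$.

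Since $F'(w)\ge\frac\eta2e^{-|w|}$, Jensen's inequality gives, for every $0\le t\le T$,

$$\mathbb E\big[(1-2\rho)(1-2\kappa)\,|F'(w^{(t)})|\big]\ge\frac{3\eta}{50e^2}>0.008\,\eta.$$

The asserted bound on the average of these quantities is $(\log2+\frac18)\,\eta/\sqrt T<0.003\,\eta$, so the assertion fails.
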